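\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sbar}{\overline{\sigma}}

\begin{document}

\title{A sharp lower bound on the distance to criticality\\ of optimally scaled excitatory mean-field networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chevallier showed that the stimulus sensitivity of a homogeneous mean-field network of age-dependent Hawkes processes is maximal at a connectivity $\alpha_m$ below the critical value $1$. We prove that this constant governs all excitatory architectures. Consider the stationary mean-field model with a strict refractory period, finitely many populations and any non-negative connectivity matrix. If the spectral radius exceeds $\alpha_m$, then the synapses can be scaled down, with one factor per receiving population, so that some population gains sensitivity and none loses any. The constant $\alpha_m$ cannot be lowered on any strongly connected wiring diagram. With a single global factor, on the other hand, the optimum can be super-critical. We also compute the largest possible sensitivity. The homogeneous network has the best mean sensitivity among symmetric ones, whereas for weak stimuli directed networks do quadratically better. We determine, up to universal constants, what a given amount of asymmetry can achieve.
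\end{abstract}

\noindent\textit{Physics and Astronomy Classification}: 87.18.Sn, 87.19.La, 05.70.Jk

\section{Introduction}

A common argument for criticality in the brain is that a critical network responds best to its input. Kinouchi and Copelli \cite{KC} supported it by showing that the dynamic range of a random excitable network peaks when the branching ratio equals one. Larremore, Shew and Restrepo \cite{LSR} (see also \cite{LSOR}) considered general topologies, for which the branching ratio is the spectral radius of the connectivity matrix. Their approximations and simulations place the optimum at spectral radius one, and favour homogeneous topologies. Accordingly, super-critical networks have been optimized by removing links until they become critical \cite{ZP}.

The exact position of the optimum depends on the model. For the contact process it can be super-critical \cite{CGL}, while a readout with finite integration time moves it to the sub-critical side \cite{APZL}. Our starting point is the paper of Chevallier \cite{C} on one mean-field population of age-dependent Hawkes processes, with input $\mu$ and refractory period $\delta$. The \emph{stimulus sensitivity} is defined there as the derivative of the steady activity with respect to $\mu$. It is proved to be maximal at a unique connectivity $\alpha_m<1$, which depends only on $\beta:=\mu\delta$, vanishes for $\beta\geq 1/2$ and tends to $1$ as $\beta\to0$. The proof uses a closed formula for the activity. No such formula is available for a general network.

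We determine how far this theorem extends to arbitrary excitatory architectures. Its literal extension, in which all the weights are multiplied by one number, is false: two symmetrically coupled populations can have a super-critical optimum (Theorem \ref{thm:global}). The situation changes when each population can multiply its incoming weights by its own factor, as neurons do in synaptic scaling \cite{T}. Our main result (Theorem \ref{thm:main}) is that a network with spectral radius above $\alpha_m$ can always be improved by scaling synapses down, without loss for any population. Hence an optimally scaled network lies at distance at least $1-\alpha_m$ from criticality, whatever its wiring and its number of populations. This bound is attained. To our knowledge, even the strict sub-criticality of such an optimum had been proved only in the homogeneous case.

We then ask how much the optimal \emph{value} of \cite{C}, of order $\beta^{-1/2}$, can be increased by a choice of architecture (Theorem \ref{thm:value}). Symmetric weights give no increase at all, which is a rigorous counterpart of the advantage of homogeneity observed in \cite{LSR}. Unrestricted weights give an explicit optimum of order $\beta^{-1}$. The crossover starts when reciprocal weights are allowed to differ by a relative amount of order $\beta^{1/4}$. Amplification by feedforward or non-normal connectivity is a known mechanism \cite{GHS,MM}, also for linear Hawkes processes \cite{S}. Our contribution on this point is to give matching upper and lower bounds in the presence of saturation.

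Section \ref{sec:model} contains the model and the three theorems. Section \ref{sec:steady} collects the properties of the steady state that replace the closed formula. The theorems are proved in Sections \ref{sec:main}, \ref{sec:global} and \ref{sec:value}.

\section{Model definition and main results}
\label{sec:model}

We use the multi-class version \cite{RDL} of the model of \cite{C,Cmf}. It is specified by:
\begin{itemize}
\item a number $k$ of populations, containing proportions $p_1,\dots,p_k>0$ of the $n$ neurons;
\item an input $\mu$ and a refractory period $\delta$;
\item a delay kernel $h\geq0$ with integral one;
\item synaptic weights $J_{ij}$ from population $j$ to population $i$.
\end{itemize}
A neuron of population $i$ is silent for a time $\delta$ after each of its spikes. Otherwise it fires with intensity
\[
\mu+\frac1n\sum_{j=1}^kJ_{ij}\int_0^{t-}h(t-t')\,N^j(dt'),
\]
where $N^j$ collects the spikes of population $j$.

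\begin{assumption}
Throughout the paper, $\mu>0$, $\delta>0$ and $J_{ij}\geq0$ for all $i,j$.
\end{assumption}

The \emph{connectivity matrix} is $W_{ij}:=J_{ij}p_j$. It can be any non-negative matrix. Its spectral radius $\rho(W)$ is the branching ratio of the network, and the critical value is $1$: without refractoriness, a finite steady state exists if and only if $\rho(W)<1$.

We refer to \cite{Cmf,RDL} for the limit $n\to\infty$. As in \cite{C}, all our statements concern the stationary mean-field equations. The age of a neuron of population $i$, that is the time since its last spike, has a probability density $u_i$ satisfying
\begin{equation}\label{eq:pde}
u_i'(s)+\big(\mu+(Wa)_i\big)\one_{s\geq\delta}\,u_i(s)=0,\qquad a_i=u_i(0).
\end{equation}
The vector $a$ of steady activities is unique and depends smoothly on the parameters (Proposition \ref{prop:steady}).

Inequalities between vectors are understood coordinatewise, and $\one=(1,\dots,1)$. For a vector of \emph{gains} $\gamma\in[0,\infty)^k$ we write $W^\gamma:=\diag(\gamma)W$.

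\begin{definition}
The \emph{stimulus sensitivity} of population $i$ and the \emph{mean sensitivity} are
\[
\sigma_i(W):=\frac{\partial a_i}{\partial\mu},\qquad \sbar(W):=\sum_ip_i\sigma_i(W).
\]
The network is \emph{over-connected} (for the given $\mu$ and $\delta$) if there are gains $\gamma\in[0,1]^k$, arbitrarily close to $\one$, such that $\sigma(W^\gamma)\geq\sigma(W)$ and $\sigma(W^\gamma)\neq\sigma(W)$.
\end{definition}

The model of \cite{C} is the case $k=1$, $W=\alpha$. Its optimal connectivity $\alpha_m$ and optimal sensitivity $\sigma_m$ have a simple parametrization (Proposition \ref{prop:hom}). If $\beta=\mu\delta<1/2$, then
\begin{equation}\label{eq:theta}
\beta=\theta^2(1+2\theta),\qquad \alpha_m=(1+\theta)^2(1-2\theta),\qquad \sigma_m=\frac1{2\theta(1+\theta)^2},
\end{equation}
where the first equation defines $\theta\in(0,1/2)$. If $\beta\geq1/2$, then $\alpha_m=0$ and $\sigma_m=(1+\beta)^{-2}$. We can now state the main result.

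\begin{theorem}\label{thm:main}
Let $W$ be a non-negative matrix of any size $k$.
\begin{enumerate}[(i)]
\item If $\rho(W)>\alpha_m$, then the network is over-connected. If moreover $W$ is irreducible, the gains can be chosen so that every $\sigma_i$ increases strictly.
\item There is $\gamma\in[0,1]^k$ such that $\sigma(W^\gamma)\geq\sigma(W)$ and $\rho(W^\gamma)\leq\alpha_m$.
\item Let $\beta<1/2$ and let $W$ be irreducible with $\rho(W)=\alpha_m$. If all its row sums equal $\alpha_m$, then $\gamma=\one$ is the only $\gamma\in[0,\infty)^k$ with $\sigma(W^\gamma)\geq\sigma(W)$. Otherwise the network is over-connected.
\end{enumerate}
\end{theorem}

In particular, suppose that the gains, or the individual weights on a prescribed wiring diagram, locally maximize $\sbar$ or any other function that is strictly increasing in each $\sigma_i$. Then the resulting matrix $W$ satisfies, for $\beta<1/2$,
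\[
1-\rho(W)\ \geq\ 1-\alpha_m=3\theta^2+2\theta^3.
\]
The right-hand side is equivalent to $3\beta$ as $\beta\to0$. Every non-zero irreducible matrix can be scaled to have row sums $\alpha_m$, so (iii) shows that the constant in (i) and (ii) is sharp on every strongly connected wiring diagram.

The next result shows that the $k$ gains cannot be replaced by a single one.

\begin{theorem}\label{thm:global}
Fix $p$ and $v_1,\dots,v_k>0$, and put $m_r:=\sum_ip_iv_i^r$. Let $J_{ij}=v_iv_j/m_2$, so that $\rho(\alpha W)=\alpha$. Then $\alpha\mapsto\sbar(\alpha W)$ attains its maximum on $[0,\infty)$, and every maximizer satisfies
\[
\alpha=1+3\Big(\frac{m_1m_4}{m_2m_3}-2\Big)\beta+O(\beta^{3/2})\qquad\text{as }\beta\to0.
\]
\end{theorem}

For constant $v$ we recover $1-3\beta+O(\beta^{3/2})$. For $p=(64/65,1/65)$ and $v=(1,4)$, the moment ratio is $17/8$. The optimum is then $1+\frac38\beta+O(\beta^{3/2})$, which is super-critical for all sufficiently weak stimuli.

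We turn to the value of the optimum. For $1\leq\kappa<\infty$, let $\Sigma(\beta,\kappa)$ be the supremum of $\sbar$ over all $k$, $p$ and $J$ such that $J_{ij}\leq\kappa J_{ji}$ for all $i,j$. Thus $\kappa=1$ means symmetric weights. Let $\Sigma(\beta,\infty)$ be the supremum without this constraint. No bound is imposed on the size of the weights.

\begin{theorem}\label{thm:value}
If $\beta\geq1/2$, then $\sigma_i(W)\leq\sigma_m$ for all $W$ and $i$. If $\beta<1/2$, then
\begin{equation}\label{eq:exact}
\Sigma(\beta,1)=\sigma_m,\qquad \Sigma(\beta,\infty)=\frac1{4\beta(1-\beta)(1+\beta)^2}.
\end{equation}
Moreover, there is a universal constant $c_0>0$ such that, for $\beta<1/2$ and $1\leq\kappa<\infty$,
\begin{equation}\label{eq:crossover}
c_0\,U\leq\Sigma(\beta,\kappa)\leq U,\qquad\text{where } U:=\max\Big(\frac2{\sqrt\beta},\ \frac{\min(\kappa-1,1)^2}{4\beta}\Big).
\end{equation}
\end{theorem}

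So the threshold $\beta=1/2$ of \cite{C}, beyond which connections are useless, is also independent of the architecture. For the values $\mu=2$ Hz and $\delta=5$ ms considered in \cite{C}, we get $\alpha_m\approx0.973$, $\Sigma(\beta,1)\approx4.56$ and $\Sigma(\beta,\infty)\approx24.8$.

\section{Steady state activity}
\label{sec:steady}

Solving \eqref{eq:pde} and imposing $\int u_i=1$ gives $1/a_i=\delta+1/(\mu+(Wa)_i)$. Replacing $a$ by $\delta a$ and $\mu$ by $\beta$ does not change $\sigma$, so we take $\delta=1$ and $\mu=\beta$ from now on. The equations become
\begin{equation}\label{eq:fixed}
a_i=F(y_i),\qquad y_i:=\beta+x_i,\qquad x:=Wa,\qquad F(y):=\frac y{1+y}.
\end{equation}
We say that $l$ is \emph{downstream} of $i$ if $(W^r)_{li}>0$ for some integer $r\geq0$.

\begin{proposition}\label{prop:steady}
System \eqref{eq:fixed} has a unique non-negative solution. It is positive and smooth in $(\beta,W)$. The matrix
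\[
M:=\diag\big((1+y_i)^2\big)-W
\]
has a non-negative inverse, and $(M^{-1})_{li}>0$ if and only if $l$ is downstream of $i$. With $b:=a-\beta(1+\beta)\sigma$, we have
\begin{equation}\label{eq:M}
M\sigma=\one,\qquad (Ma)_i=y_i^2+\beta,\qquad (Mb)_i=x_i(y_i+\beta).
\end{equation}
In particular, $\sigma_i>0$ and $0\leq b_i<a_i$ for all $i$.
\end{proposition}

\begin{proof}
Brouwer's theorem gives a solution in $[0,1]^k$, and any non-negative solution satisfies $a_i\geq F(\beta)>0$. Uniqueness follows from the usual concavity argument. Suppose that $a,\tilde a$ are solutions and that $r:=\max_ja_j/\tilde a_j>1$ is attained at $i$. Then $a_i\leq F(r\tilde y_i)<rF(\tilde y_i)=r\tilde a_i$, a contradiction.

We have $(Ma)_i=y_i(1+y_i)-x_i=y_i^2+\beta>0$. With $D:=\diag((1+y_i)^2)$, this gives $(D^{-1}Wa)_i<a_i$ for all $i$. Hence $\rho(D^{-1}W)<1$ and $M^{-1}=\sum_{r\geq0}(D^{-1}W)^rD^{-1}$, which proves the claims about $M^{-1}$.

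System \eqref{eq:fixed} can be written $a_i/(1-a_i)-(Wa)_i=\beta$, and the Jacobian of the left-hand side is $M$. The implicit function theorem gives smoothness and $M\sigma=\one$. Finally, $(Mb)_i=y_i^2-\beta^2=x_i(y_i+\beta)$.
\end{proof}

Two functions will be used repeatedly:
\[
A(y):=(1+y)\Big(1-\frac\beta y\Big),\qquad \varphi(y):=(1+y)^2-A(y)=(1+y)\Big(y+\frac\beta y\Big).
\]
They satisfy
\begin{equation}\label{eq:Aphi}
(Wa)_i/a_i=A(y_i),\qquad (Ma)_i/a_i=\varphi(y_i).
\end{equation}
The following statement is the optimization of \cite{C}, rewritten in the variable $y$.

\begin{proposition}\label{prop:hom}
For $k=1$, the optimal connectivity and sensitivity are those given in Section \ref{sec:model}. If $\beta<1/2$, then $\beta<\theta$, $A(\theta)=\alpha_m$, and $\varphi(y)\geq1/\sigma_m$ for all $y>0$, with equality only at $y=\theta$.
\end{proposition}

\begin{proof}
For $k=1$ we have $\alpha=A(y)$ and $\sigma=1/\varphi(y)$, and $A$ is an increasing bijection from $[\beta,\infty)$ to $[0,\infty)$. The derivative $\varphi'(y)=1+2y-\beta/y^2$ is increasing and vanishes at the positive root $\theta$ of $\theta^2(1+2\theta)=\beta$. Since $\theta-\beta=\theta(1+\theta)(1-2\theta)$, the minimum of $\varphi$ on $[\beta,\infty)$ is at $\theta$ if $\beta<1/2$, and at $\beta$ otherwise. Substitution gives the stated values.
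\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

We bound the spectral radius with three test vectors. Two of them are $a$ and $b$. The third is a test vector for $W^\top$, and comes from the assumption that the network cannot be improved. The three bounds can be added because of the following inequality of Friedland and Karlin \cite{FK}, whose short proof we recall.

\begin{lemma}\label{lem:FK}
Let $V$ be an irreducible non-negative matrix with $\rho(V)>0$. There is a positive probability vector $\pi$ such that, for every positive vector $f$,
\[
\rho(V)\leq\sum_i\pi_i\frac{(Vf)_i}{f_i}\qquad\text{and}\qquad\rho(V)\leq\sum_i\pi_i\frac{(V^\top f)_i}{f_i}.
\]
\end{lemma}

\begin{proof}
Let $\ell$ and $r$ be left and right Perron vectors, normalized so that $\pi_i:=\ell_ir_i$ has sum one. The probability $c_{ij}:=\ell_iV_{ij}r_j/\rho(V)$ has both marginals equal to $\pi$. With $g_i:=f_i/r_i$,
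\[
\sum_i\pi_i\frac{(Vf)_i}{f_i}=\rho(V)\sum_{i,j}c_{ij}\frac{g_j}{g_i}\geq\rho(V)\sum_{i,j}c_{ij}(1+\log g_j-\log g_i)=\rho(V).
\]
Transposition exchanges $\ell$ and $r$ and leaves $\pi$ unchanged.
\end{proof}

\subsection{An inequality in two variables}

Put $c:=2\beta(1+\beta)$ and
\[
B(y,z):=\frac{(1+y)^2z}{y+\beta+z},\qquad C(y,z):=(1+y)\Big(1+2\beta-y-\frac c{1-z}\Big).
\]

\begin{lemma}\label{lem:key}
Let $\beta<1/2$. There are $\nu,\lambda>0$ such that, for all $y\in[\beta,1]$ and $z\in[0,1)$,
\[
L(y,z):=\nu A(y)+\lambda B(y,z)+C(y,z)\leq(\nu+\lambda+1)\,\alpha_m.
\]
Equality requires $y=\theta$.
\end{lemma}

\begin{proof}
\emph{Choice of the coefficients.} Let $N:=1+\theta+2\theta^2$ and $Q:=1+\theta+4\theta^3$, and set
\[
\varepsilon:=\frac{4\theta^2(1-2\theta)}Q,\qquad \nu:=(1-\varepsilon)\theta,\qquad \lambda:=(2+\varepsilon)\theta=\frac{2\theta N}Q.
\]
Since $\theta^2(1-2\theta)\leq1/27$, we have $0<\varepsilon<1/6$. Therefore
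\begin{equation}\label{eq:coef}
0<\lambda<3\nu<3/2.
\end{equation}

\emph{A stationary point.} Let $z_0:=(1-2\theta)N/2$. From \eqref{eq:theta} we get
\[
\theta+\beta=\theta N,\qquad \theta+\beta+z_0=\frac N2,\qquad 1-z_0=\frac Q2,\qquad c=2\theta^2(1+\theta)Q.
\]
Hence, at the point $(\theta,z_0)$, we have $A=B=C=\alpha_m$ and
\begin{align*}
A'&=2(1+\theta), & \partial_yB&=\frac{4\theta^2(1+\theta)(1-2\theta)}N, & \partial_yC&=-2\theta(1+\theta),\\
&& \partial_zB&=\frac{4\theta(1+\theta)^2}N, & \partial_zC&=-\frac{8\theta^2(1+\theta)^2}Q.
\end{align*}
It follows that $\partial_zL=0$ and $\partial_yL=2\theta(1+\theta)\big((1-\varepsilon)+\varepsilon-1\big)=0$ at this point.

\emph{Maximization in $z$.} Write $Y:=1+y$. Then
\[
L=\nu A(y)+Y(1+2\beta-y)+\lambda Y^2-Y\Big(\frac{\lambda Y(y+\beta)}{y+\beta+z}+\frac c{1-z}\Big).
\]
This is concave in $z$ on the larger interval $-(y+\beta)<z<1$. By the Cauchy--Schwarz inequality, the minimum of the last bracket on that interval is $\big(\sqrt{\lambda Y(y+\beta)}+\sqrt c\,\big)^2/(Y+\beta)$. So the maximum of $L(y,\cdot)$ on that interval is
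\[
H(y):=\nu A(y)+Y(1+2\beta-y)+\frac{\lambda Y^2-cY}{Y+\beta}-2\sqrt{\lambda c}\,G(y),
\]
where $G:=(y+\beta)^{1/2}E$ and $E:=Y^{3/2}/(Y+\beta)$. By concavity in $z$,
\[
H(\theta)=L(\theta,z_0)=(\nu+\lambda+1)\alpha_m.
\]
The function $H-L(\cdot,z_0)$ is non-negative and vanishes at $\theta\in(\beta,1)$, so $H'(\theta)=\partial_yL(\theta,z_0)=0$. It remains to prove that $H''<0$ on $[\beta,1]$.

\emph{Concavity of $H$.} The first two terms of $H$ have second derivatives $-2\nu\beta y^{-3}$ and $-2$. By \eqref{eq:coef}, that of the third term is
\[
\frac{2\beta^2(\lambda+2+2\beta)}{(Y+\beta)^3}\leq\frac{9\beta^2}{(1+2\beta)^3}<1.
\]
For the last term, put $t:=Y/(Y+\beta)\in(0,1)$. Then
\[
\frac{YE'}E=\frac32-t>0,\qquad \frac{YE'+Y^2E''}E=2(1-t)^2+\frac14>0.
\]
Since $0<y+\beta<Y$, these imply $E'+(y+\beta)E''>0$. Using also $E\leq\sqrt Y\leq\sqrt2$, we obtain
\[
G''=-\frac{E}{4(y+\beta)^{3/2}}+\frac{E'+(y+\beta)E''}{(y+\beta)^{1/2}}\geq-\frac{\sqrt2}4\,y^{-3/2}.
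\]
Altogether,
\[
H''(y)\leq-1+\sqrt{\lambda\beta(1+\beta)}\;y^{-3/2}-2\nu\beta\,y^{-3}.
\]
The right-hand side is a quadratic polynomial in $y^{-3/2}$. Its discriminant $\beta\big(\lambda(1+\beta)-8\nu\big)$ is negative by \eqref{eq:coef}, so $H''<0$.
\end{proof}

\subsection{The first order condition}

Suppose that $\rho(W)>0$. By the Frobenius normal form, there is a strongly connected component $S$ whose submatrix $W_S$ is irreducible and satisfies $\rho(W_S)=\rho(W)$. Let $S^+\supseteq S$ be the set of populations downstream of $S$. Define
\[
T_{li}:=\frac{\partial}{\partial\gamma_i}\sigma_l(W^\gamma)\Big|_{\gamma=\one}.
\]

\begin{proposition}\label{prop:first}
Suppose that there is a non-zero vector $q\geq0$, supported in $S^+$, such that $(q^\top T)_i\geq0$ for all $i\in S$. Then $\beta<1/2$ and $\rho(W)\leq\alpha_m$. If $\rho(W)=\alpha_m$, then $y_i=\theta$ for all $i\in S$.
\end{proposition}

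\begin{proof}
Let $\psi:=(M^\top)^{-1}q$ and $w:=-\partial_\beta\psi$, where $q$ is held fixed. Since $\partial_\beta y=\one+W\sigma$, differentiating $M^\top\psi=q$ gives
\begin{equation}\label{eq:w}
(M^\top w)_i=2(1+y_i)\big(1+(W\sigma)_i\big)\psi_i.
\end{equation}
By Proposition \ref{prop:steady}, $\psi$ is non-negative, and positive on $S$. By \eqref{eq:w}, the same holds for $w$.

Differentiating $a_l/(1-a_l)=\beta+\gamma_l(Wa)_l$ at $\gamma=\one$ gives $\partial_{\gamma_i}a_l=(M^{-1})_{li}x_i$. Thus $\partial_{\gamma_i}(q^\top a)=\psi_ix_i$, and a further derivative in $\beta$ yields
\begin{equation}\label{eq:grad}
(q^\top T)_i=\psi_i(W\sigma)_i-w_ix_i.
\end{equation}

Fix $i\in S$. Row $i$ of $W$ is non-zero, so $x_i>0$ and $(W\sigma)_i>0$. Set
\[
z_i:=\frac{(Wb)_i}{x_i}=1-\frac c2\,\frac{(W\sigma)_i}{x_i}\in[0,1).
\]
By \eqref{eq:M}, $(1+y_i)^2b_i=x_i(y_i+\beta+z_i)$. Hence $b_i>0$ and
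\begin{equation}\label{eq:B}
(Wb)_i/b_i=B(y_i,z_i).
\end{equation}
The hypothesis and \eqref{eq:grad} give $\psi_i/w_i\geq x_i/(W\sigma)_i$. Inserting this in \eqref{eq:w}, we find
\begin{equation}\label{eq:C}
0\leq\frac{(W^\top w)_i}{w_i}\leq(1+y_i)\Big(1+y_i-2x_i-\frac{2x_i}{(W\sigma)_i}\Big)=C(y_i,z_i).
\end{equation}
In particular, $\beta<y_i\leq1+2\beta-c=1-2\beta^2$. This forces $\beta<1/2$, and places $(y_i,z_i)$ in the range of Lemma \ref{lem:key}.

Now apply Lemma \ref{lem:FK} to $V=W_S$. We use the first inequality with the restrictions of $a$ and $b$ to $S$, and the second with the restriction of $w$. These three vectors are non-negative outside $S$, so replacing $W_S$ by $W$ can only increase the ratios. By \eqref{eq:Aphi}, \eqref{eq:B}, \eqref{eq:C} and Lemma \ref{lem:key},
\[
(\nu+\lambda+1)\,\rho(W)\leq\sum_{i\in S}\pi_iL(y_i,z_i)\leq(\nu+\lambda+1)\,\alpha_m.
\]
If $\rho(W)=\alpha_m$, equality holds in Lemma \ref{lem:key} for each $i\in S$, so $y_i=\theta$.
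\end{proof}

\subsection{End of the proof}

We use Ville's theorem of the alternative: for a real matrix $R$, either $Rg$ has only negative coordinates for some $g\geq0$, or $q^\top R\geq0$ for some non-zero $q\geq0$. (It follows by separating the cone $\{Rg:g\geq0\}$ from the open negative orthant.) We take $R=(T_{li})_{l\in S^+,\,i\in S}$.

Suppose that the first alternative holds. Extend $g$ by zero outside $S$ and take $\gamma=\one-tg$. For small $t>0$, the sensitivity of every population of $S^+$ increases strictly. The other populations receive no input from $S^+$ and keep their weights, so their sensitivities do not change. The network is therefore over-connected. The second alternative is the hypothesis of Proposition \ref{prop:first}.

\emph{Proof of (i).} If $\rho(W)>\alpha_m$, then $\rho(W)>0$ and Proposition \ref{prop:first} excludes the second alternative. If $W$ is irreducible, then $S^+$ contains all the populations.

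\emph{Proof of (ii).} Let $\gamma$ maximize $\sum_l\sigma_l(W^\gamma)$ on the non-empty compact set
\[
\{\gamma\in[0,1]^k:\sigma(W^\gamma)\geq\sigma(W)\}.
\]
Then $W^\gamma$ is not over-connected, so $\rho(W^\gamma)\leq\alpha_m$ by (i).

\emph{Proof of (iii).} If $W$ is not over-connected, the second alternative holds, and Proposition \ref{prop:first} gives $y_i=\theta$ for all $i$. The vector $a$ is then constant, and by \eqref{eq:Aphi} all the row sums equal $A(\theta)=\alpha_m$.

Conversely, suppose that all the row sums equal $\alpha_m$. For every input, the solution of the one-population model then solves \eqref{eq:fixed}, so $\sigma(W)=\sigma_m\one$. Let $\gamma\geq0$ satisfy $\sigma(W^\gamma)\geq\sigma_m\one$, and let $a,y,\sigma,M$ now refer to $W^\gamma$. Let $I$ be the set of indices at which $\sigma_i/a_i$ takes its maximal value $r$. For $i\in I$,
\[
1=(M\sigma)_i=r(Ma)_i+\gamma_i\sum_jW_{ij}(ra_j-\sigma_j)\geq\sigma_i\varphi(y_i)\geq1,
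\]
by \eqref{eq:Aphi} and Proposition \ref{prop:hom}. Both inequalities are equalities. The second gives $y_i=\theta>\beta$, so $\gamma_i>0$. The first then gives $j\in I$ whenever $W_{ij}>0$. By irreducibility, $I$ contains all the populations. Hence $y=\theta\one$, the row sums of $W^\gamma$ equal $\alpha_m$, and $\gamma=\one$. \qed

\section{Proof of Theorem \ref{thm:global}}
\label{sec:global}

Rescaling $v$, we may assume that $m_2=1$. Write $\langle f\rangle:=\sum_ip_if_i$ and $R:=m_1m_4/m_3$. For the network $\alpha W$ we have $y_i=\beta+v_i\xi$, where
\begin{equation}\label{eq:xi}
\xi=\alpha\langle vF(y)\rangle.
\end{equation}
The identity $F(y)-(y-\beta)F'(y)=(y^2+\beta)F'(y)$ shows that $\xi\mapsto\xi/\langle vF(\beta+v\xi)\rangle$ is an increasing bijection of $[0,\infty)$. So we can use $\xi$ as a parameter in place of $\alpha$. Differentiating \eqref{eq:xi} in $\beta$ at fixed $\alpha$, and using the same identity, we get
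\[
\sbar=\langle F'(y)\rangle+\frac{\xi\,\langle vF'(y)\rangle^2}{\langle v(y^2+\beta)F'(y)\rangle}.
\]
Put $\beta=\tau^2$ and $\xi=\tau t$, so that $y=\tau(vt+\tau)$. Then
\[
\tau\sbar=\Phi(\tau,t):=\tau\langle F'(y)\rangle+\frac{t\,\langle vF'(y)\rangle^2}{\langle v(1+(vt+\tau)^2)F'(y)\rangle}\leq\tau+\frac{m_1t}{1+t^2\min_iv_i^2}.
\]
For fixed $\tau>0$, $\Phi$ is positive and tends to $0$ as $t\to\infty$, so it attains its maximum. It is smooth near $\{0\}\times[0,\infty)$, and $F'(y)=1-2\tau vt+O(\tau^2)$ gives
\[
\Phi(\tau,t)=\Phi_0(t)\big(1+\tau\chi(t)\big)+\tau+O(\tau^2),
\]
where
\[
\Phi_0(t):=\frac{m_1^2t}{m_1+m_3t^2},\qquad\chi(t):=-\frac{4t}{m_1}+\frac{2m_4t^3}{m_1+m_3t^2}.
\]
The expansion is locally uniform in $t$ and can be differentiated in $t$.

The unique maximizer of $\Phi_0$ is $t_0:=\sqrt{m_1/m_3}$, and $\Phi_0''(t_0)=-\Phi_0(t_0)/t_0^2<0$. By the upper bound on $\Phi$, the maximizers of $\Phi(\tau,\cdot)$ stay bounded as $\tau\to0$, hence converge to $t_0$. The implicit function theorem, applied to $\partial_t\Phi=0$, shows that they satisfy
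\[
t=t_0+\tau t_0^2\chi'(t_0)+O(\tau^2)=t_0+\frac{2(R-2)}{m_3}\,\tau+O(\tau^2).
\]
Finally, inserting $F(y)=y-y^2+y^3+O(y^4)$ in \eqref{eq:xi} gives, for $t$ near $t_0$,
\[
\frac1\alpha=1+\tau\Big(\frac{m_1}t-m_3t\Big)+\tau^2(m_4t^2-2)+O(\tau^3).
\]
At a maximizer, this equals $1-4(R-2)\tau^2+(R-2)\tau^2+O(\tau^3)$. Hence $\alpha=1+3(R-2)\beta+O(\beta^{3/2})$. \qed

\section{Proof of Theorem \ref{thm:value}}
\label{sec:value}

\subsection{Unrestricted weights}

Since $Wb\geq0$, we have $(W\sigma)_i\leq x_i/(\beta(1+\beta))$. With $M\sigma=\one$, this gives
\begin{equation}\label{eq:ceiling}
\sigma_i=\frac{1+(W\sigma)_i}{(1+y_i)^2}\leq\frac{y_i+\beta^2}{\beta(1+\beta)(1+y_i)^2}.
\end{equation}
The derivative of the right-hand side in $y_i$ has the sign of $1-2\beta^2-y_i$. If $\beta\geq1/2$, its maximum on $[\beta,\infty)$ is at $y_i=\beta$ and equals $(1+\beta)^{-2}=\sigma_m$. Assume from now on that $\beta<1/2$. The maximum is then at $y_i=1-2\beta^2$ and equals the second value in \eqref{eq:exact}.

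Take two populations whose only non-zero connection is $W_{21}=(1+\beta)^2(1-2\beta)/\beta$. Then $b_1=0$ and $y_2=1-2\beta^2$, so $\sigma_2$ attains this maximum. Letting $p_2\to1$ with $W$ fixed proves the formula for $\Sigma(\beta,\infty)$.

\subsection{Upper bound for limited asymmetry}

We use the ground state substitution behind Barta's eigenvalue bound \cite{B}. Let $J_{ij}\leq\kappa J_{ji}$ for all $i,j$, and put
\[
c_{ij}:=p_iW_{ij}a_ia_j,\qquad e_i:=\frac{\sigma_i}{a_i},\qquad \eta:=\frac{1+\kappa}{2\sqrt\kappa}-1\leq\frac{(\kappa-1)^2}8.
\]
Since $c_{ij}\leq\kappa c_{ji}$ for all $i,j$, we have $c_{ij}+c_{ji}\leq2(1+\eta)\sqrt{c_{ij}c_{ji}}$. Therefore
\begin{align*}
\sum_{i,j}p_iW_{ij}\sigma_i\sigma_j=\sum_{i,j}c_{ij}e_ie_j&\leq(1+\eta)\sum_{i,j}\sqrt{c_{ij}c_{ji}}\,e_ie_j\\
&\leq(1+\eta)\sum_{i,j}c_{ij}e_i^2=(1+\eta)\sum_ip_iA(y_i)\sigma_i^2.
\end{align*}
Multiplying $(M\sigma)_i=1$ by $p_i\sigma_i$ and summing over $i$, we obtain
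\begin{equation}\label{eq:energy}
\sum_ip_i\big(\varphi(y_i)-\eta A(y_i)\big)\sigma_i^2\leq\sbar.
\end{equation}
If $\kappa=1$, then $\eta=0$, and Proposition \ref{prop:hom} with Jensen's inequality gives $\sbar^2/\sigma_m\leq\sbar$. One population achieves $\sigma_m$, so $\Sigma(\beta,1)=\sigma_m$.

For general $\kappa$, let $d:=\max(\eta,\sqrt\beta)$. Then
\[
\varphi(y)-\eta A(y)\geq(1+y)(y-d)\geq d-(1+y)(2d-y)_+.
\]
Since $b\geq0$, we have $\sigma_i\leq a_i/\beta$, hence $(1+y_i)\sigma_i^2\leq y_i^2/\beta^2$. Also $y^2(2d-y)_+\leq2d^3$ for $y\geq0$. So \eqref{eq:energy} and Jensen's inequality give
\[
d\,\sbar^2\leq\sbar+2d^3/\beta^2.
\]
As $d^2\geq\beta$, the number $X:=\beta\sbar/d$ satisfies $X^2\leq X+2$. Thus $X\leq2$, and
\[
\sbar\leq\frac{2d}\beta\leq\max\Big(\frac2{\sqrt\beta},\frac{(\kappa-1)^2}{4\beta}\Big).
\]
Together with $\Sigma(\beta,\infty)\leq1/(4\beta)$, this proves the upper bound in \eqref{eq:crossover}.

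\subsection{A nearly symmetric chain}

By \eqref{eq:theta}, $\Sigma(\beta,\kappa)\geq\sigma_m\geq2/(9\sqrt\beta)$. This settles the case $\kappa=1$. For $\kappa>1$, let
\[
r:=\min(\kappa,2)^{1/5},\qquad\omega:=\frac{(r-1)^2}{1+r^2}.
\]
Then $\omega$ is at least a universal multiple of $\min(\kappa-1,1)^2$, so it suffices to prove that $\Sigma(\beta,\kappa)\geq\omega/(96\beta)$. If $\beta>\omega/8$, this follows from $\Sigma(\beta,\kappa)\geq2/9$. Otherwise, let $K\geq0$ be the largest integer with $\beta r^K\leq\omega/8$.

We build a chain of populations $0,\dots,K$ of increasing sizes, in the spirit of the divergent chains of \cite{GHS}, but with nearly equal weights in the two directions. Let $P$ be the transition matrix of the walk on $\{0,\dots,K\}$ that steps down with probability $r^2/(1+r^2)$ and up with probability $1/(1+r^2)$, and that stays in place when a step would leave the set. Define
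\[
x_i:=\beta r^i,\qquad a_i:=F(\beta+x_i),\qquad W_{ij}:=\frac{x_iP_{ij}}{a_j},\qquad p_i:=\frac{r^{2i}}{Za_i},
\]
where $Z$ normalizes $p$. Then $Wa=x$, so $a$ is the steady state of $W$. The weights are $J_{ij}=Z\beta r^{i-2j}P_{ij}$. They vanish for $|i-j|>1$, and $J_{i+1,i}/J_{i,i+1}=r^5\in[1,\kappa]$. The network is thus admissible.

Let $f_i:=a_ix_i$. Then
\[
(Mf)_i=x_i\big(y_i^2+\beta+x_i-(Px)_i\big)\geq\omega x_i^2.
\]
Indeed, for $i\geq1$ we have $(Px)_i\leq2rx_i/(1+r^2)=(1-\omega)x_i$, while $\beta+x_0-(Px)_0\geq(2-r)x_0\geq\omega x_0$. Since $y_i\leq2x_i$, it follows that
\[
\big(M(a-4f/\omega)\big)_i\leq y_i^2+\beta-4x_i^2\leq\beta.
\]
Applying $M^{-1}\geq0$ and using $x_i\leq\omega/8$, we get $\beta\sigma_i\geq a_i(1-4x_i/\omega)\geq a_i/2$. Finally, $a_i\geq F(x_i)\geq x_i/2$, so
\[
2\beta\,\sbar\geq\sum_ip_ia_i=\frac{\sum_ir^{2i}}{\sum_ir^{2i}/a_i}\geq\frac\beta2\,\frac{\sum_ir^{2i}}{\sum_ir^i}=\frac\beta2\,\frac{r^{K+1}+1}{r+1}\geq\frac\omega{48},
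\]
where the last step uses $\beta r^{K+1}>\omega/8$ and $r+1\leq3$. \qed

\section{Conclusion and Outlooks}

The optimal connectivity of the homogeneous model is the largest branching ratio that an excitatory mean-field network can have without being over-connected. Above it, and in particular at criticality, the sensitivity to a given stimulus can be improved by weakening synapses. This conclusion needs local control of the gains. With one global gain, the side of the critical point on which the optimum falls depends on the architecture. The best sensitivity itself is governed by the asymmetry of the weights, and the unrestricted optimum is approached by feedforward networks, whose branching ratio is zero.

These results concern the stationary mean-field equations. We have not addressed the dynamical stability of the steady state or the fluctuations of a finite network. The proofs use the absence of inhibition, and Lemma \ref{lem:key} uses the response function of a strict refractory period. It would be interesting to know for which gradual recovery profiles the homogeneous network remains extremal. Another question is whether the improving gains of Theorem \ref{thm:main}, which we obtain by duality, can be found by a plasticity rule that uses only local information.

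\end{document}
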